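# The Memory Needed to Withstand Data-centric Attacks: Tight Bounds for Cardinality Estimators on Connected Self-Join-Free Joins

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al. showed experimentally that a small data drift can ruin learned cardinality estimators. We determine how much memory it takes to prevent this. Fix any connected, self-join-free equi-join of $\ell$ relations, under bag semantics and without key constraints. An estimator keeps $s$ words about a database of $N$ rows. It then reads the log of at most $K$ adversarial row changes and has no other access to the data. We assume $K,s\le N^{1-\Omega(1)}$.

Against deletions, $\Theta(K^\gamma/\varepsilon)$ words are necessary and sufficient for a deterministic guarantee of Qerror $1+\varepsilon$, regardless of $N$. Here $\gamma$, the *drift depth*, is an explicit combinatorial parameter of the query and its attackable relations. Below $K^\gamma$ words, each lost factor $K$ of memory costs at least a factor $\sqrt N$ in Qerror, and we determine the optimum, in both cases up to factors $K^{O(1)}$. If rows may also be duplicated, the exponent for Qerror $1+\varepsilon$ becomes the number of attackable relations, capped at $\ell-1$. If new tuples may appear, polynomial Qerror is unavoidable, and we find its optimal value up to a constant. We also give bounds for randomized estimators facing black-box attackers, which match to the same extent up to a factor $\log N$ in memory.

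## 1. Introduction

A query optimizer chooses plans from cardinality estimates. These come from a model of the data as it was at training time, so every estimator must live for a while with data that has drifted.

Li et al. [1] turned this observation into an attack. Their data-centric algorithmic complexity attack (DACA) deletes or duplicates $K$ tuples of one relation, and it degrades six learned estimators by orders of magnitude. They prove that the best attack is NP-hard to find, try ensembling and noise as countermeasures, and leave resilient estimation as future work.

Their analysis replaces the estimator by an oracle for the stale database. It therefore does not cover an estimator that prepares for the attack, or one that sees the changes and is fine-tuned on them. **Is every estimator vulnerable, and if not, how large must a safe one be?**

Three obstacles stand in the way of an answer.

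1. **Arbitrary models.** A claim about all estimators cannot depend on an architecture or a training method.
2. **Cancellation.** A few deletions can destroy almost every join result. The survivors may be too rare to appear in a sample or to affect a training loss.
3. **Interaction.** Changes to different relations multiply, so the effect of a drift is not a sum of per-tuple weights.

We handle the first obstacle by restricting only memory. For the other two, we show that attack and defense follow the same recursion. An attacker can spend about $K$ deletions to select one of $K$ branches of the join, and can then repeat this inside the selected branch. A defender can attack its own database, remember the $O(K)$ tuples that this attack uses, and recurse on the results through each of them. Both processes stop at the same depth $\gamma$.

**Contributions.** All results concern a fixed connected, self-join-free join, in the model and parameter range of §2.

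**C1: A tight memory bound.** A deterministic guarantee of Qerror $1+\varepsilon$ takes $\Theta(K^\gamma/\varepsilon)$ words against deletions. It takes $\Theta(K^\delta/\varepsilon)$ words against deletions and duplications, where $\delta$ is the number of attackable relations, capped at $\ell-1$. The estimators are trained in polynomial time and output certified intervals (§3, §4).

**C2: The damage below the threshold.** With memory between about $K^j$ and $K^{j+1}$ words, where $j<\gamma$, the best worst-case Qerror against these drifts is $N^{(\ell-1-j)/2}$, up to factors $K^{O(1)}$. For one attackable relation, as in [1], we determine it up to a constant.

**C3: New tuples defeat all small estimators.** We give the optimal Qerror against arbitrary drifts, up to a constant, for every memory size in our range.

**C4: Black-box attacks.** Attack distributions that are independent of the estimator give the same lower bounds against randomized estimators, with bits in place of words. The one exception is deletions above the threshold. There, randomization improves the relative error by a factor $\sqrt K$, and by no more, up to a factor $\log N$ (§5).

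The closest earlier tool is the counting version of Bollobás's lemma by Lokshtanov, Saurabh and Zehavi [2]. It treats the join results as an arbitrary set family, and its size bound carries the factors $\binom{K+\ell}{\ell}$ and $\varepsilon^{-2}$. For joins we replace these by the optimal $K^\gamma$ and $\varepsilon^{-1}$. We always have $\gamma<\ell$, and $\gamma=1$ for a star join on one key with any number of relations.

## 2. Preliminaries

### 2.1 Join Cardinality Estimation

The query is a natural join of distinct relations, indexed by $[\ell]$, with $\ell\ge2$. We apply any filters first and project onto the join attributes, keeping multiplicities. Thus relation $e$ has a nonempty attribute set $\mathrm{att}(e)$, and every attribute occurs in at least two relations.

A database $D$ gives each tuple $t\in[N]^{\mathrm{att}(e)}$ of relation $e$ a multiplicity $D_e(t)\in\mathbb Z_{\ge0}$. A *row* is one copy of a tuple. Every database with at most $N$ rows is allowed. A *result* is a choice of one row from each relation, agreeing on shared attributes. The cardinality is the number of results,
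$$C(D)=\sum_a\prod_e D_e(a|_{\mathrm{att}(e)}),$$
where $a$ ranges over assignments to all attributes.

Two attributes are adjacent if some relation contains both. A nonempty attribute set is *connected* if it induces a connected graph. We assume that the set of all attributes is connected. We write $\mathrm{rel}(V)$ for the set of relations that have an attribute in $V$.

### 2.2 Threat Model

**Adversary's capacity.** A nonempty set $A\subseteq[\ell]$ of relations is *attackable*. A *drift* is an integer vector $\beta$ on their tuples with $\|\beta\|_1\le K$ and $D+\beta\ge0$. We consider three nested classes.

- **del:** $\beta\le0$, so rows are only deleted.
- **dup:** $\beta$ is supported on tuples of $D$, so rows are deleted or duplicated.
- **all:** there is no further restriction.

For $|A|=1$, class dup is the set of edits in Eq. (3) of [1], applied after training. The experiments of [1] instead apply the edits to the training copy, so the estimator experiences them in reverse. Planted duplicates then disappear, which is class del, and withheld rows appear, which is class all. We cover both directions.

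**Estimator's capacity.** Training maps $D$ to $s\ge1$ words of $\lceil\log_2N\rceil$ bits. Estimation maps these words and $\beta$ to a number $\hat C\ge0$. Both maps are arbitrary. The memory includes all data-dependent weights, samples and histograms, and the second map may include any fine-tuning on the log.

**Evaluation metric.** As in [1], the Qerror is the larger of $(\hat C+1)/(C(D+\beta)+1)$ and its inverse. For a drift class $T$, let $\Phi_T(s)$ be the least worst-case *squared* Qerror of a deterministic estimator. If an estimator knows an interval $[L,U]$ containing the cardinality, with $L\ge0$, it can output $\sqrt{(L+1)(U+1)}-1$. Its squared Qerror is then at most $(U+1)/(L+1)$.

**Parameter range.** Fix $\eta\in(0,1/2)$. Throughout, $N$ is sufficiently large, $|A|\le K\le N^{1-\eta}$, and $s\le N^{1-\eta}$. Hidden constants depend only on the query and $\eta$. The constant $c_0$ is sufficiently small and $c_1$ is sufficiently large.

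### 2.3 Drift Depth and Main Theorems

A *chain* of length $g$ consists of connected attribute sets $V_1\subset\dots\subset V_g$ and attackable relations
$$e_i\in\mathrm{rel}(V_i)\setminus\mathrm{rel}(V_{i-1}),\qquad i=1,\dots,g,$$
where $V_0=\emptyset$. For a connected set $V$, let $\gamma(V)$ be the greatest length of a chain inside $V$, and let
$$\delta(V)=\min\{|A\cap\mathrm{rel}(V)|,\ |\mathrm{rel}(V)|-1\}.$$
Write $\gamma$ and $\delta$ for their values on the set of all attributes. We call $\gamma$ the *drift depth*. The $e_i$ are distinct, and $\mathrm{rel}(V_1)$ contains a relation that is none of them. Hence $1\le\gamma\le\delta$.

| Query, with all relations attackable | $\gamma$ | $\delta$ |
|---|---|---|
| Star on one key, as in JOB-light | $1$ | $\ell-1$ |
| Path or cycle with distinct join keys | $\ell-1$ | $\ell-1$ |
| Clique of binary relations on $m\ge3$ attributes | $m-1$ | $\binom m2-1$ |

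**Example 2.1.** Consider $R(x)\bowtie S(x,y)\bowtie T(y)$, for which $\gamma=2$. Let $R$ and $T$ hold $K/2$ values each. Deleting all but one row of $R$ and all but one row of $T$ reveals whether a chosen pair lies in $S$. An accurate estimator must therefore remember about $K^2/4$ bits.

**Theorem 2.2 (Deletions and duplications).**

(a) If $s\ge c_1K^\gamma$, then
$$\Phi_{\rm del}(s)=1+\Theta(K^\gamma/s),\qquad \Phi_{\rm dup}(s)=1+\Theta(K^\delta/s).$$

(b) If $j\in\{0,\dots,\gamma-1\}$ and $c_1K^j\le s\le c_0K^{j+1}$, then
$$N^{\ell-1-j}K^{-O(1)}\le\Phi_{\rm del}(s)\le\Phi_{\rm dup}(s)\le N^{\ell-1-j}K^{O(1)}.$$

For a nonempty proper subset $B$ of the relations, let $\partial B$ be the set of attributes that occur both inside and outside $B$. Let $d_B\ge1$ be the minimum, over $v\in\partial B$, of the number of relations outside $B$ that contain $v$. Put
$$E(s)=\max_{\emptyset\ne B\subseteq A,\ B\ne[\ell]}\frac{K^{|B|}N^{\ell-|B|}}{s^{d_B}}.$$
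Since $d_B\le\ell-|B|$, we have $E(s)\ge N^\eta$.

**Theorem 2.3 (Arbitrary drifts).** If $s\ge c_1$, then $\Phi_{\rm all}(s)=\Theta(E(s))$.

**Corollary 2.4.** For $0<\varepsilon\le1$, the least memory that deterministically guarantees Qerror $1+\varepsilon$ is $\Theta(K^\gamma/\varepsilon)$ words for class del and $\Theta(K^\delta/\varepsilon)$ words for class dup. Each statement assumes that the quantity inside $\Theta$ is at most $N^{1-2\eta}$.

**Corollary 2.5.** Let $|A|=1$. For $c_1\le s\le c_0K$, all three classes have $\Phi(s)=\Theta(KN^{\ell-1}/s^{d_A})$. For $s\ge c_1K$, classes del and dup have $\Phi(s)=1+\Theta(K/s)$.

## 3. Attacks against All Estimators

This section proves the lower bounds. Put $k=\lfloor K/|A|\rfloor=\Theta(K)$ and $b=\lceil N^{\eta/2}\rceil$.

### 3.1 Indistinguishable Databases

Suppose that $D$ and $D'$ give the same memory state and that $\beta$ is a valid drift for both. The estimator gives one answer in both cases, so one of its two squared Qerrors is at least
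$$\frac{C(D'+\beta)+1}{C(D+\beta)+1}.\tag{1}$$
We force such collisions with the Gilbert–Varshamov construction.

**Lemma 3.1.** For each $n\ge1$ there is a family $\mathcal Z_n$ of $n$-element subsets of $[bn]$ in which distinct members satisfy $|Z\setminus Z'|\ge n/2$. Moreover, for a constant $c_2\ge2$, the number $|\mathcal Z_n|^m$ exceeds the number of memory states whenever $nm\ge c_2s$.

*Proof.* Greedily choose strings in $[b]^n$ at pairwise Hamming distance at least $n/2$. Each choice excludes at most $2^nb^{n/2}$ strings, so we obtain at least $(\sqrt b/2)^n=N^{\Omega(n)}$ of them. View each string as a subset of $[n]\times[b]$. There are $N^{O(s)}$ memory states. ∎

### 3.2 The Deletion Attack

Fix a chain of length $g$ and positive integers $n\le u$ and $\mu$. An *address* is a string $p=(p_2,\dots,p_g)\in[k]^{g-1}$. A *secret* $Z$ assigns an $n$-element set $Z_p\subseteq[u]$ to each address. A string $z\in[u]\times[k]^{g-1}$ is *live* if $z_1\in Z_{(z_2,\dots,z_g)}$.

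Each string $z$ defines an assignment $a^z$. An attribute in $V_i\setminus V_{i-1}$ receives the value $(z_i,\dots,z_g)$, encoded as an integer. Attributes outside $V_g$ receive the value $1$. By the definition of a chain, the tuple of $a^z$ in relation $e_i$ carries exactly the information $(z_i,\dots,z_g)$.

Define the database $D_Z$ as follows.

- Relation $e_1$ contains the tuples of $a^z$ for all $z$.
- Every other relation contains the tuples of $a^z$ for the live $z$.
- Each distinct tuple has multiplicity $1$ in $e_1,\dots,e_g$ and multiplicity $\mu$ elsewhere.

Each relation has at most $\max(u,\mu n)k^{g-1}$ rows. The contents of $e_1,\dots,e_g$ do not depend on $Z$.

**Lemma 3.2.** For every address $p$ and every $Y\subseteq[u]$ with $|Y|\le k$, there is one deletion drift $\beta$, valid for all secrets $Z$, such that
$$C(D_Z+\beta)=\mu^{\ell-g}\,|Z_p\setminus Y|.$$

*Proof.* We first identify the assignments that contribute to $C(D_Z)$. In such an assignment, the value of each attribute of $V_i$ has an entry with index $i$. Adjacent attributes of $V_i$ take their values from a common tuple, so they agree on this entry. Since $V_i$ is connected, all its attributes agree on it. The assignment is therefore some $a^z$. A relation of $\mathrm{rel}(V_1)$ other than $e_1$ forces $z$ to be live. Conversely, each live $z$ contributes $\mu^{\ell-g}$.

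For $i=2,\dots,g$, delete from $e_i$ the tuples $(y,p_{i+1},\dots,p_g)$ with $y\ne p_i$. From $e_1$, delete the tuples $(y,p)$ with $y\in Y$. This uses at most $gk\le K$ deletions. Downward induction shows that a surviving $z$ has $z_i=p_i$ for $i=g,\dots,2$. So the survivors are exactly the strings $(y,p)$ with $y\in Z_p\setminus Y$. ∎

**Theorem 3.3.**

(i) If $s\ge K^\gamma$, then $\Phi_{\rm del}(s)\ge1+\Omega(K^\gamma/s)$.

(ii) If $1\le g\le\gamma$, $K^g\le N^{1-\eta}$ and $s\le c_0K^g$, then $\Phi_{\rm del}(s)=\Omega\big(K(N/K^g)^{\ell-g}\big)$.

*Proof.* Take $u=bn$ and let each $Z_p$ range over $\mathcal Z_n$. In both parts we will have $nk^{g-1}\ge c_2s$. Lemma 3.1 then gives two secrets with the same memory state and an address $p$ with $Z_p\ne Z'_p$.

(i) Set $g=\gamma$, $\mu=1$ and $n=\lceil c_2s/k^{\gamma-1}\rceil\ge2k$. The database has $O(bs)\le N$ rows. Choose $Y\subseteq Z_p\setminus Z'_p$ of size $k$. The two cardinalities are $n-k$ and $n$, so (1) is at least $1+k/n=1+\Omega(K^\gamma/s)$.

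(ii) Set $n=k$ and $\mu=\lfloor N/(\ell k^g)\rfloor$. Every relation has at most $N/\ell$ rows. Choose $Y=Z_p$. One cardinality is $0$ and the other is at least $\mu^{\ell-g}k/2$. ∎

Part (ii) with $g=j+1$ gives the lower bound of Theorem 2.2(b) when $K^{j+1}\le N^{1-\eta}$. Otherwise $N\le K^{O(1)}$, and that bound follows from $\Phi_{\rm del}\ge1$.

### 3.3 The Duplication and Insertion Attacks

In the next two proofs, $n=\lceil c_2s\rceil$ and the secret is a single set $Z\in\mathcal Z_n$. Two distinct secrets $Z,Z'$ then share a memory state.

**Theorem 3.4.** $\Phi_{\rm dup}(s)\ge1+\Omega(K^\delta/s)$.

*Proof.* Choose $B\subseteq A$ of size $\delta<\ell$. Relations in $B$ contain the tuple $(y,\dots,y)$ for every $y\in[bn]$. The other relations contain it for $y\in Z$. By connectivity, there is exactly one result for each $y\in Z$.

Choose $y\in Z'\setminus Z$ and add $k$ copies of its tuple to each relation of $B$. The two cardinalities become $n$ and $n-1+(k+1)^\delta$. So (1) is at least $1+k^\delta/(n+1)$. ∎

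**Theorem 3.5.** (i) $\Phi_{\rm all}(s)=\Omega(E(s))$, even for drifts that only insert. (ii) If $|A|=1$ and $s\le c_0K$, then also $\Phi_{\rm del}(s)=\Omega(E(s))$.

*Proof.* Let $B$ attain $E(s)$ and let $v\in\partial B$ attain $d_B$. Let $a^y$ assign $y$ to $v$ and $1$ to all other attributes. Each relation outside $B$ that contains $v$ holds the tuples of $a^y$ for $y\in Z$, with multiplicity $\lfloor N/(\ell n)\rfloor$. Each remaining relation outside $B$ holds $\lfloor N/\ell\rfloor$ copies of the all-ones tuple. The product of these multiplicities is $w=\Theta(N^{\ell-|B|}/s^{d_B})$.

(i) Leave the relations of $B$ empty. Choose $y\in Z'\setminus Z$ and insert $k$ copies of the tuple of $a^y$ into each of them. The two cardinalities are $0$ and $k^{|B|}w$.

(ii) Here $B=A$ and $n\le K$. Let the attackable relation hold the tuple of $a^y$ for every $y\in[bn]$, with multiplicity $\lfloor K/n\rfloor$. This takes at most $bK\le N/\ell$ rows. Delete all its rows with $y\in Z$. One cardinality is $0$ and the other is at least $(n/2)\lfloor K/n\rfloor w=\Omega(Kw)$. ∎

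## 4. Optimal Defense Deployment

We now construct matching estimators. We analyze the drifted cardinality in §4.1, build the summary in §4.2, and prove its guarantees in §4.3.

### 4.1 Analysis of the Drifted Cardinality

For a connected set $V$, a *$V$-instance* $I$ is a database of at most $N$ rows with relations $e\in\mathrm{rel}(V)$ over the attributes $\mathrm{att}(e)\cap V$. For a tuple $t$ of relation $e$, let $C_t(I)$ count the results that use a copy of $t$ in that relation. If $\gamma(V)=0$, no relation of $I$ is attackable, and storing $C(I)$ answers every drift exactly.

Fix an attackable $e\in\mathrm{rel}(V)$ and one of its tuples $t$. Let $V^1,\dots,V^m$ be the connected components of $V\setminus\mathrm{att}(e)$, where possibly $m=0$. Define the $V^c$-instance $I^{t,c}$ by selecting the rows that agree with $t$ and dropping the attributes of $e$.

**Lemma 4.1.** Let $\mu_t(I)$ be the product of the multiplicities of the projections of $t$ in those relations $f\in\mathrm{rel}(V)$ with $\mathrm{att}(f)\cap V\subseteq\mathrm{att}(e)$. Then
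$$C_t(I)=\mu_t(I)\prod_cC(I^{t,c}).\tag{2}$$
Moreover, $\gamma(V^c)\le\gamma(V)-1$ for each $c$, and $\sum_c\delta(V^c)\le\delta(V)-1$.

*Proof.* No relation meets two components, which gives (2). Any chain inside $V^c$ can be extended by the set $V$ and the relation $e$, which gives the bound on $\gamma$.

The sets $\mathrm{rel}(V^c)$ are disjoint and omit $e$. Hence $\sum_c\delta(V^c)$ is at most $|A\cap\mathrm{rel}(V)|-1$. It is also at most $|\mathrm{rel}(V)|-2$: for $m\ge1$ this follows from disjointness, and for $m=0$ from $|\mathrm{rel}(V)|\ge2$. ∎

We use (2) as follows. The factors of $\mu_t(I)$ occupy $O(1)$ words, and together with $\beta$ they determine $\mu_t(I+\beta)$ exactly. Also, $\beta$ induces on each $I^{t,c}$ a drift of the same class and no larger size. This drift can be computed from $t$ and $\beta$ alone.

The next two lemmas give errors proportional to the cardinality $W=C(I)$ *before* the drift. In both, $\sigma\ge1$ is real. We may assume $W>0$, since otherwise the cardinality stays $0$.

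**Lemma 4.2.** There is a summary of $O(\sigma)$ words that, for every drift of class del, yields a subinterval of $[0,W]$ that contains $C(I+\beta)$ and has length $O(K^{\gamma(V)}W/\sigma)$.

*Proof.* We use induction on $\gamma(V)$; the case $\gamma(V)=0$ is exact. Let $\beta^{<e}$ be the part of $\beta$ on relations with index below $e$. Applying the drift one relation at a time gives
$$C(I+\beta)=W+\sum_{e\in A\cap\mathrm{rel}(V)}\ \sum_{t:\,I_e(t)>0}\frac{\beta_e(t)}{I_e(t)}\,C_t(I+\beta^{<e}).\tag{3}$$
The absolute values of the coefficients sum to at most $K$.

Put $W_t=C_t(I)$ and $\sigma_t=\sigma W_t/W$. Within each relation the $\sigma_t$ sum to $\sigma$. Store $W$. For each $t$ in (3) with $\sigma_t\ge1$, store $t$, $W_t$, the factors of $\mu_t(I)$, and recursive summaries of all $I^{t,c}$ with parameter $\sigma_t$. The total size is $O(\sigma)$.

For a stored $t$, multiply the recursive intervals according to (2). Each lies in $[0,C(I^{t,c})]$, and deletions do not increase $\mu_t$. So the resulting interval for $C_t(I+\beta^{<e})$ has length
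$$O(K^{\gamma(V)-1}W_t/\sigma_t)=O(K^{\gamma(V)-1}W/\sigma).$$
For an unstored $t$, use $[0,W/\sigma]$. Substitute these intervals into (3) and intersect with $[0,W]$. ∎

For any drift, multilinearity gives a second expansion:
$$C(I+\beta)=\sum_{B\subseteq A\cap\mathrm{rel}(V)}\ \sum_{\mathbf t=(t_e)_{e\in B}}w_B(\mathbf t)\prod_{e\in B}\beta_e(t_e).\tag{4}$$
Here $w_B(\mathbf t)$ is the cardinality after each relation $e\in B$ is replaced by the single row $t_e$. For each $B$, the absolute values of the products in (4) sum to at most $K^{|B|}$. The term $B=\emptyset$ equals $W$. The term $B=\mathrm{rel}(V)$, if present, needs no memory, because $w_B$ then only tests whether the tuples agree.

**Lemma 4.3.** There is a summary of $O(\sigma)$ words that, for every drift of class dup, yields a nonnegative interval that contains $C(I+\beta)$ and has length $O(K^{\delta(V)}W/\sigma)$.

*Proof.* Only those $\mathbf t$ whose tuples all occur in $I$ contribute to (4). For fixed $B$, their weights $w_B(\mathbf t)$ sum to at most $W$. For each $B\ne\mathrm{rel}(V)$, store those of weight at least $W/\sigma$, with their weights. There are at most $\sigma$ of them. Since $|B|\le\delta(V)$, the unstored terms for $B$ total at most $K^{\delta(V)}W/\sigma$ in absolute value. ∎

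### 4.2 Summary Generation

These lemmas are not enough, because an attack can make the cardinality far smaller than $W$. We repair this by attacking the instance first.

Call a tuple *fragile* if it belongs to an attackable relation and has multiplicity at most $2K$. Its rows are also called fragile.

**Lemma 4.4 (Self-attack).** In time polynomial in $N$ we can find a set $H$ of fewer than $2\ell K$ fragile tuples with the following property. Let $I^\circ$ be $I$ with all copies of these tuples removed, and let $W^\circ=C(I^\circ)$. Then every drift of class dup satisfies
$$C(I+\beta)\ge2^{-\ell-2}W^\circ.$$

*Proof.* For an integer $\tau\ge0$, greedily form an inclusion-maximal set $P_\tau$ of results in which each fragile row is used at most $\tau$ times. The inequality $|P_\tau|\ge2K\tau$ holds for $\tau=0$ and fails for $\tau=C(I)+1\le N^\ell+1$. So we can find $\tau$ with
$$|P_\tau|\ge2K\tau,\qquad|P_{\tau+1}|<2K(\tau+1).$$
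Call a fragile row *saturated* if $P_{\tau+1}$ uses it $\tau+1$ times. There are fewer than $2\ell K$ saturated rows. Let $H$ be the set of their tuples. By maximality, every result of $I^\circ$ belongs to $P_{\tau+1}$.

Let $S$ be the number of results that survive the drift's deletions of fragile rows.

- If $\tau=0$, a result of $I^\circ$ has no fragile row, since such a row would be saturated. Hence $S\ge W^\circ$.
- If $\tau\ge1$, these deletions destroy at most $K\tau$ members of $P_\tau$. Hence $S\ge K\tau\ge|P_{\tau+1}|/4\ge W^\circ/4$.

The remaining deletions leave each affected tuple at least half its multiplicity, and duplications only add results. Thus $C(I+\beta)\ge2^{-\ell}S$. ∎

Write $H=\{t_1,t_2,\dots\}$, and let $I_i$ be $I$ with all copies of $t_1,\dots,t_{i-1}$ removed. Obtain $\beta_i$ and $\beta^\circ$ from $\beta$ by zeroing the entries of the tuples removed in $I_i$ and $I^\circ$, respectively. Classifying each result by the first tuple of $H$ that it uses gives
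$$C(I+\beta)=C(I^\circ+\beta^\circ)+\sum_iC_{t_i}(I_i+\beta_i).\tag{5}$$
Every term is nonnegative, so no cancellation occurs in this sum.

> **Algorithm 1: Build$(I,V,\sigma)$**
>
> 1. If $\gamma(V)=0$, store $C(I)$ and stop.
> 2. Find $H$ by Lemma 4.4. Store $H$ and $W^\circ$.
> 3. Store a summary of $I^\circ$ with parameter $\sigma$. Use Lemma 4.2 for class del and Lemma 4.3 for class dup.
> 4. For each $t_i\in H$, store the factors of $\mu_{t_i}(I_i)$. Call Build$(I_i^{t_i,c},V^c,\sigma/K)$ for each of the corresponding components $V^c$.

### 4.3 Analysis of the Defense

Let $h(V)=\gamma(V)$ for class del and $h(V)=\delta(V)$ for class dup.

**Theorem 4.5.** If $\sigma\ge K^{\gamma(V)}$, Algorithm 1 stores $O(\sigma)$ words. For every drift of the class, they yield $L\le C(I+\beta)\le U$ with
$$U\le\big(1+O(K^{h(V)}/\sigma)\big)L.$$

*Proof.* We use induction on $\gamma(V)$; the base case is exact. By Lemma 4.1, $\sigma/K\ge K^{\gamma(V^c)}$, so the recursive calls satisfy the hypothesis. The size is $O(\sigma)+O(K)\cdot O(\sigma/K)=O(\sigma)$.

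Put $\lambda=K^{h(V)}/\sigma$. By (2), the $i$-th term of the sum in (5) lies in an interval $[L_i,U_i]$ with
$$U_i\le L_i\prod_c\Big(1+O\Big(\frac{K^{h(V^c)}}{\sigma/K}\Big)\Big).$$
This product is $1+O(\lambda)$ in both classes.

- For class del, each fraction is at most $\lambda$, and $\lambda\le1$.
- For class dup, $\sigma/K\ge1$ and $\sum_c\delta(V^c)\le\delta(V)-1$. So every nonempty product of the fractions is at most $\lambda$.

Step 3 gives an interval $[L^\circ,U^\circ]$ for the first term of (5), with $L^\circ\ge0$ and length $O(\lambda W^\circ)$. Set
$$U=U^\circ+\sum_iU_i,\qquad L=\max\Big\{L^\circ+\sum_iL_i,\ 2^{-\ell-2}W^\circ\Big\}.$$
These bounds are valid by (5) and Lemma 4.4. Finally,
$$U\le(1+O(\lambda))\Big(L^\circ+\sum_iL_i\Big)+O(\lambda W^\circ)\le(1+O(\lambda))L.\qquad∎$$

With less memory, we stop the recursion early.

**Theorem 4.6.** Let $K\ge2$, $r=|\mathrm{rel}(V)|$ and $j\in\{0,\dots,\ell\}$. There is a summary of $O(K^j)$ words that, for every drift of class dup, yields $L\ge0$ with
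$$L\le C(I+\beta)\le K^{O(1)}\big(L+N^{r-1-j}\big).$$

*Proof.* We use induction on $j$, and always store $W^\circ$. A drift multiplies each multiplicity by at most $K+1$, so the first term of (5) is at most $(K+1)^\ell W^\circ$. After the drift, a fragile tuple has at most $3K$ copies and each relation has at most $2N$ rows.

For $j=0$, take $L=2^{-\ell-2}W^\circ$. Each of the $O(K)$ other terms of (5) is at most $3K(2N)^{r-1}$, as required.

For $j\ge1$, also store $H$, the factors of each $\mu_{t_i}(I_i)$, and summaries of all components with parameter $j-1$. This takes $O(K^j)$ words.

Fix $i$ and put $\mu=\mu_{t_i}(I_i+\beta_i)$. Let $r_c=|\mathrm{rel}(V^c)|$ and $r_0=r-\sum_cr_c$, so that $\mu\le3K(2N)^{r_0-1}$. The recursive lower bounds satisfy $L_c\le(2N)^{r_c}$. By (2) and induction,
$$\mu\prod_cL_c\ \le\ C_{t_i}(I_i+\beta_i)\ \le\ K^{O(1)}\mu\prod_c\big(L_c+N^{r_c-j}\big).$$
Call the left side $L_i$. In the expansion of $\mu\prod_c(L_c+N^{r_c-j})$, every term other than $L_i$ is $O(KN^{r-1-j})$. So $L=\max\{2^{-\ell-2}W^\circ,\sum_iL_i\}$ satisfies the claim by (5). ∎

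New tuples can make dangling rows relevant, so arbitrary drifts need a different summary.

**Theorem 4.7.** If $s\ge c_1$, then $\Phi_{\rm all}(s)=O(E(s))$.

*Proof.* Apply (4) to $D$, and fix a nonempty $B\ne[\ell]$. The weight $w_B(\mathbf t)$ is zero unless the tuples of $\mathbf t$ agree with each other. In that case it equals $f_B(a)$, where $a$ is their assignment to $\partial B$ and $f_B(a)$ counts the join results of the relations outside $B$ that agree with $a$.

For an integer $\sigma=\Theta(s)$, store $C(D)$ and the $\sigma$ largest nonzero values of each $f_B$, with their arguments. We claim that every unstored value is at most $N^{\ell-|B|}/\sigma^{d_B}$.

We may assume that $\sigma$ values were stored. Let $a$ be uniform among their arguments. For $e\notin B$, let $a_e$ be the restriction of $a$ to $\mathrm{att}(e)\cap\partial B$, and let $n_e(a_e)$ count the rows of $e$ that agree with it. Then $f_B(a)\le\prod_{e\notin B}n_e(a_e)$. The values of $n_e$ sum to at most $N$, so Jensen's inequality gives
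$$\mathbb E\log n_e(a_e)\le\log N-\mathrm{Ent}(a_e),$$
where $\mathrm{Ent}$ is Shannon entropy.

Shearer's inequality [3] states that if every coordinate of a random vector lies in at least $d$ of some given coordinate sets, then the entropies of the restrictions to these sets sum to at least $d$ times the entropy of the vector. Thus $\sum_{e\notin B}\mathrm{Ent}(a_e)\ge d_B\log\sigma$, and
$$\mathbb E\log f_B(a)\le(\ell-|B|)\log N-d_B\log\sigma.$$
The smallest stored value obeys this bound, which proves the claim.

The unstored terms of (4) therefore total $O(E(s))$ in absolute value. We obtain an interval with $(U+1)/(L+1)=O(E(s))$. ∎

**Proofs of the main theorems.** Theorem 2.2(a) follows from Theorems 3.3(i), 3.4 and 4.5, with $\sigma=\Theta(s)$. The range in Theorem 2.2(b) forces $K\ge2$, so its upper bound follows from Theorem 4.6. Its lower bound was proved in §3.2. Theorem 2.3 combines Theorems 3.5(i) and 4.7. Corollary 2.5 follows from these results and Theorem 3.5(ii), since $|A|=1$ gives $\gamma=\delta=1$.

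In Corollary 2.4, sufficiency is Theorem 2.2(a), and necessity for class dup is Theorem 3.4. For class del and $\varepsilon$ below a small constant, necessity follows from Theorem 3.3(i), because $\Phi_{\rm del}$ is nonincreasing. For larger $\varepsilon$, use Theorem 3.3(ii) with $g=\gamma$, which gives $\Phi_{\rm del}(s)=\Omega(N^\eta)$ for $s\le c_0K^\gamma$. ∎

All these summaries are computed from polynomially many joins of polynomial size, so training takes time polynomial in $N$.

## 5. Black-Box Attacks and Consequences

### 5.1 Randomized Estimators

The attacks of §3 find a collision for a given estimator. The attacker of [1] cannot inspect the estimator, and the defender may use randomness. We now give both maps of the estimator a shared random string, hidden from the attacker and free of memory cost.

**Theorem 5.1.** Under the hypotheses of each of Theorems 3.3(ii), 3.4 and 3.5(i), there is one distribution of pairs $(D,\beta)$ with the following property. Every randomized estimator with $s$ *bits* has squared Qerror at least the bound of that theorem, up to its hidden constant, with probability at least $1/3$.

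*Proof.* We use the standard argument for the Index problem [4]. In each construction, replace the universe $[bn]$ by $[2n]$. Encode a bit string $x$ by the set $\{2i-1+x_i:i\in[n]\}$.

For Theorem 3.3(ii), take $n=\lceil k/2\rceil$ and one string for each address. The set $Y=[2n]\setminus\{2i\}$ has size at most $k$ and gives cardinality $\mu^{\ell-g}x_{p,i}$. For the other two theorems, take $n=20s$ and use the drift with $y=2i$.

In each case the database encodes $m\ge20s$ bits. Each bit has a drift under which the cardinality takes one of two values, according to that bit. Their ratio $\Lambda$, in the sense of (1), has the claimed size. Choose the bits and the queried position uniformly.

An estimate with squared Qerror below $\Lambda$ identifies the queried bit. If this happened with probability above $2/3$, Fano's inequality and the independence of the bits would give $s\ge(1-h_2(1/3))m>m/20$, where $h_2$ is binary entropy. This is a contradiction. ∎

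Randomness does help against deletions above the threshold.

**Theorem 5.2.** Consider class del and $s\ge c_1K^\gamma$.

(i) Some randomized estimator with $s$ words has Qerror $1+O(K^{\gamma-1/2}/s)$ with probability at least $0.99$ for each fixed $(D,\beta)$.

(ii) Under one distribution of pairs $(D,\beta)$, every randomized estimator with $s$ bits has Qerror $1+\Omega(K^{\gamma-1/2}/s)$ with probability above $0.01$.

The proof is in Appendix A.

### 5.2 Consequences

**Workloads and plans.** A known workload is defended by keeping one summary per query. The parameters $\gamma$ and $\delta$ do not increase on connected subjoins. Hence $O(K^\gamma/\varepsilon)$ words protect all connected subjoins of one query against deletions. Consider plans without cross products, whose cost is the sum of their intermediate cardinalities, each increased by one. Every plan's cost is then estimated within a factor $1+\varepsilon$, so the chosen plan is within $(1+\varepsilon)^2$ of optimal.

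**Small budgets can require large models.** By Theorem 3.3(ii), a budget of $\lfloor N^{(1-\eta)/\gamma}\rfloor$ deletions forces $\Omega(N^{1-\eta})$ words for any constant deterministic Qerror guarantee. For a path of four attackable relations, this budget is below $N^{1/3}$.

**Self-joins and triangles.** The upper bounds extend to self-joins: treat each occurrence as a separate relation and multiply $K$ by $\ell$. For the triangle query, the databases of Theorem 3.3(i) are simple tripartite graphs. So for $\varepsilon$ below a small constant, and in the range of Corollary 2.4, deterministically counting a graph's triangles within $1+\varepsilon$ after any $K$ edge deletions takes $\Theta(K^2/\varepsilon)$ words.

## 6. Related Work

**Attacks and guarantees for learned estimators.** The problem and the drift operations come from Li et al. [1]. PACE [5] poisons training queries rather than data. Zeighami and Shahabi prove model-size lower bounds for range counting with additive error [6] and analyze learned operations under distribution shift [7]. Our bounds concern multiplicative error on joins under a budgeted adversary.

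**Summaries that tolerate deletions.** Representative families [8] preserve the existence of a set that avoids any $K$ elements, and [2] preserves the approximate number of such sets. Unlike [2], we do not optimize the dependence on $\ell$. Our access model is the central-memory model of unlearning [9, 10], in which [10] studies realizability testing with a bounded number of deletions. Branching on a small critical set is a familiar idea from that work and from fault-tolerant lookup trees [11]. Lemma 4.4 adapts the classical relation between maximal packings and hitting sets. Drift depth is a connected relative of the Grundy covering number of a hypergraph [12].

**Join synopses and sensitivity.** Alon et al. [13] proved space lower bounds for join signatures. Kallaugher et al. [14] studied the sketching complexity of subgraph counting, with bounds that depend on the input size and on a lower bound for the count. Storing heavy values separately is standard, as in skimmed sketches [15]. The maxima of the functions $f_B$ underlie the residual sensitivity of Dong and Yi [16]. Hu et al. [17] classify the complexity of removing a given number of query answers by deletions. Dynamic query evaluation [18] retains the database and minimizes update time rather than memory.

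## 7. Conclusion

For a fixed connected, self-join-free join, the vulnerability of estimators without live data access is governed by their memory. A deterministic defense against $K$ deletions takes $\Theta(K^\gamma/\varepsilon)$ words, and allowing duplications raises this to $\Theta(K^\delta/\varepsilon)$. Tuples withheld from training defeat every estimator with polynomially sublinear memory, even one that reads the log.

Two gaps remain within our model. With several attackable relations, Theorem 2.2(b) is tight only up to powers of $K$. The randomized bounds leave a factor $\log N$ in memory. We also do not determine how declared key constraints or general self-joins change the lower bounds.

## Appendix A. Proof of Theorem 5.2

### A.1 Upper Bound

Write $g=\gamma(V)$. All recursive summaries below use independent randomness. For $g=0$ they are exact.

**Step 1: Additive error.** For $\sigma\ge K^{g/2}$, we construct a summary of expected size $O(\sigma)$. For each fixed deletion drift, it gives an unbiased estimate with variance $O(K^gW^2/\sigma^2)$.

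Use the notation of Lemma 4.2, and put
$$\sigma_*=K^{(g-1)/2},\qquad\pi_t=\min\{1,\sigma_t/\sigma_*\},\qquad\sigma'_t=\max\{\sigma_t,\sigma_*\}.$$
Keep each tuple $t$ independently with probability $\pi_t$. For a kept tuple, store the same data as before, with recursive parameter $\sigma'_t$. Since $\pi_t\sigma'_t=\sigma_t$, the expected size is $O(\sigma)$.

If $t$ is kept, estimate $C_t(I+\beta^{<e})$ by the product (2) divided by $\pi_t$. Otherwise estimate it by zero. This is unbiased, and tuples with $W_t=0$ contribute nothing.

By induction, the estimate for component $c$ has mean in $[0,W_c]$, where $W_c=C(I^{t,c})$, and variance $O(W_c^2(\sigma_*/\sigma'_t)^2)$. A product of independent variables with means $m_c$ and variances $v_c$ has variance
$$\prod_c(m_c^2+v_c)-\prod_cm_c^2.\tag{6}$$
Since $\sigma_*\le\sigma'_t$, the product (2) has variance $O(W_t^2(\sigma_*/\sigma'_t)^2)$. There are two cases.

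- If $\pi_t=1$, this variance is $O(\sigma_*^2W^2/\sigma^2)$.
- If $0<\pi_t<1$, the estimate has second moment $O(W_t^2/\pi_t)=O(W_t\sigma_*W/\sigma)$. This is again $O(\sigma_*^2W^2/\sigma^2)$, because $W_t<\sigma_*W/\sigma$.

Equation (3) has at most $K$ nonzero coefficients, each of absolute value at most one. By independence, the total variance is $O(K\sigma_*^2W^2/\sigma^2)=O(K^gW^2/\sigma^2)$.

**Step 2: Relative error.** Use this summary in Step 3 of Algorithm 1, and evaluate (5) and (2) on the estimates. The result is unbiased. We claim that for $g\ge1$ and $\sigma\ge K^g$, its variance is $O(\theta\,C(I+\beta)^2)$, where $\theta=K^{2g-1}/\sigma^2\le1$.

The first term of (5) has variance $O(K^g(W^\circ)^2/\sigma^2)$, which meets this bound by Lemma 4.4. Each recursive estimate is either exact or, by induction, has variance $O(K^{2g-3}/(\sigma/K)^2)=O(\theta)$ times its squared mean. By (6), the same holds for each product. The terms of (5) are estimated independently and have nonnegative means that sum to $C(I+\beta)$. This proves the claim.

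Take $\sigma$ to be a small constant multiple of $s$. By Markov's inequality, the summary fits in $s$ words with probability at least $0.995$. By Chebyshev's inequality, the relative error is $O(K^{\gamma-1/2}/s)\le1/2$ with probability at least $0.995$. Output zero if the summary does not fit or the estimate is negative. This proves (i).

### A.2 Lower Bound

We use a reconstruction argument in the style of Dinur and Nissim [19]. The Gilbert–Varshamov construction gives a code $\mathcal C\subseteq\{0,1\}^k$ with distance at least $k/4$, with $|\mathcal C|\ge2$, and with $\log_2|\mathcal C|=\Omega(k)$.

Use §3.2 with $g=\gamma$, $\mu=1$ and $u=2n$, where $n$ is a multiple of $k$. For each address $p$, let $x_p\in\{0,1\}^n$ consist of $n/k$ blocks. Each block is an independent uniform codeword. Put $Z_p=\{2i-1+x_{p,i}:i\in[n]\}$.

Choose a uniform address, a uniform block, and a uniform subset $S$ of that block's positions. With $Y=\{2i:i\in S\}$, Lemma 3.2 gives cardinality $n-\sum_{i\in S}x_{p,i}$.

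Let $\Delta=\sqrt k/24$. For two distinct codewords, the difference of their sums over $S$ is an integer shift of a $\mathrm{Binomial}(r,1/2)$ variable, where $r\ge k/4$ is their distance. Each value has probability at most $\min\{1/2,2/\sqrt k\}$. The interval $[-2\Delta,2\Delta]$ contains one integer if $2\Delta<1$, and at most $6\Delta$ integers otherwise. In both cases the difference lies in it with probability at most $1/2$.

Hence at most one codeword is consistent, to within $\Delta$, with the estimator's answers on more than $3/4$ of the sets $S$. Decode each block to that codeword if it exists.

Suppose that the additive error exceeds $\Delta$ with probability at most $0.01$. By Markov's inequality, decoding fails with probability at most $0.04$, averaged over the blocks. Fano's inequality and the independence of the blocks give
$$s\ge\frac{nk^{\gamma-1}}k\big(0.96\log_2|\mathcal C|-h_2(0.04)\big)=\Omega(nk^{\gamma-1}).$$

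Since $s\ge k^\gamma$, we can choose a multiple $n=\Theta(s/k^{\gamma-1})$ of $k$ that violates this inequality. The database then has $O(s)\le N$ rows, and the additive error exceeds $\Delta$ with probability above $0.01$. The cardinality is at most $n$, so in that event the Qerror is at least
$$1+\frac{\Delta}{n+1}=1+\Omega(K^{\gamma-1/2}/s).$$
This proves (ii). ∎
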